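# THE PRICE OF A SMOOTH ESTIMATE UNDER AUTOREGRESSIVE ERRORS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A function on $[0,1]$, with a known $L^2$ bound on its $m$th derivative, is observed with Gaussian autoregressive errors of order $p\le m$. We study the minimax pointwise mean squared error, for small noise, when the estimate must also obey a smoothness bound. If $m\ge 2p$, every estimator whose roughness is below a small multiple of the mean roughness of the regularized estimator has larger maximum risk than the unsmoothed observation. The exact order of the excess is found. If $m=p\ge2$, where the regularization problem has no solution, we construct an estimator which lies in the model, is second order minimax, and has smaller maximum risk than every linear estimator.

KEY WORDS AND PHRASES: Autoregressive processes, method of regularization, range preserving estimators, second order minimaxity, smoothing splines.

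AMS Subject Classification: Primary 62C20, 62M09; Secondary 62G05.

## 1 Introduction

Let $Y(t)=f(t)+\sigma\varepsilon(t)$ be recorded for $0\le t\le1$. Here $\varepsilon$ is a stationary Gaussian autoregressive process of order $p\geq 1$, with mean 0, variance 1 and known covariance. The constant $\sigma$ is known, and $\int_0^1(f^{(m)})^2\le\delta^2$ for given $\delta$ and $m\ge p$. Li (1982), extending Speckman (1979), proved that for $m>p$ the method of regularization (MOR) yields one function $\hat f$ which is minimax linear at every $t$. His Example 2 is the case $(m,p)=(2,1)$. In his Example 3, where $(m,p)=(2,2)$, the regularization problem has no solution.

In neither example does the minimax linear estimator respect the assumption made about $f$. Even in the first, $\int(\hat f'')^2$ is of order $\delta^3/\sigma$ as $\sigma\to0$. Can Li's result be improved so that the estimate is about as smooth as the function it estimates? For $\rho\ge\delta$ put

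$$(1.1)\qquad V=\sigma^{-2}\inf_{\hat f}\ \sup_f\ \sup_{0\le t\le1}E(\hat f(t)-f(t))^2,$$

where the infimum is over all estimators, linear or not, with $\int(\hat f^{(m)})^2\le\rho^2$. On this scale the unsmoothed observation $Y(t)$ has risk 1, and the minimax linear estimator has risk below 1.

Li's two examples turn out to exchange roles. In the one where the MOR works, as $\sigma/\delta\to0$,

$$(1.2)\qquad V-1\asymp(\sigma/\delta)^{1/3}\ \text{ if }\rho=\delta,\qquad V-1\asymp(\sigma/\delta)^{2/3}\ \text{ if }\rho/\delta>1\text{ is fixed}.$$

Thus *every estimator of bounded roughness has larger maximum risk than the raw data*. Merely to match $Y$, an estimator must be as rough, in order of magnitude, as the MOR. In the example where the MOR fails, we can take $\rho=\delta$ and still do better than every linear estimator. Section 2 gives the exact order of the excess for all $m\ge2p$. It proves the opposite conclusion for all $m=p\ge2$, and for all $m\le2p-2$ if $\rho/\delta>1$ is fixed. The case $m=2p-1$ is left open.

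Second order gains from smoothing were studied by Golubev and Levit (1996) for distribution functions, with no constraint on the estimate. Bickel and Ritov (2003) showed that a rate optimal density estimator can have an integral which is efficient to first order. Cai, Low and Zhao (2007) found a logarithmic pointwise penalty for globally rate optimal estimators in white noise. Hoeffding (1984) studied the conflict between unbiasedness and staying in the parameter set. These results do not determine the sign or order of $V-1$, and we know of no earlier result that does.

Our lower bound uses the differential inequality of Hodges and Lehmann (1951), followed by a bias and variance comparison of the kind used by Derumigny and Schmidt-Hieber (2023). Our estimator starts from the smoothest function compatible with the data, an idea of Nemirovski (1985). Its risk is computed by the identity of Stein (1981). The tangent correction in Theorem 2.3 comes from Levit (1980) and Bickel (1981).

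## 2 Main Result

Divide by $\sigma$, so that $Y=f+\varepsilon$, and put $R=\delta/\sigma$ and $S=\rho/\sigma$. Let $H$ be the Sobolev space of order $m$ on $[0,1]$, and write

$$\langle x,y\rangle=\int_0^1x^{(m)}y^{(m)},\qquad\|x\|^2=\langle x,x\rangle.$$

Then $V=V(R,S)$ refers to $\|f\|\le R$ and $\|\hat f\|\le S$. Define

$$(2.1)\qquad q=m-p,\qquad\nu=p-\tfrac12,\qquad\gamma=\frac{2p-1}{2q+1},\qquad D=S^2-R^2+R.$$

Throughout, $S\ge R$ and $R$ is sufficiently large. Positive constants $c,C$ and all $o(1)$ terms are uniform in $S$, $f$ and $t$.

The autoregressive assumption means that $L\varepsilon$ is standard white noise, where $L=\sum_{j=0}^pa_j\,d^j/dt^j$ has its characteristic roots in the open left half plane. The covariance function $K$ is of class $C^{2p-2}$, is an exponential polynomial on each half line, and satisfies $LK=0$ on $(0,\infty)$. Put $K_t=K(\cdot-t)$. No $K_t$ is a polynomial on $[0,1]$, since $a_0\ne0$.

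Write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of the reproducing kernel Hilbert space (RKHS) of $\varepsilon$. This is the Sobolev space of order $p$, and $|x|^2$ is $\int(Lx)^2$ plus a positive definite form in $x(0),\dots,x^{(p-1)}(0)$ (Parzen (1961)).

The first lemma says that an estimator nearly as good as $Y(t)$ is nearly unbiased.

**Lemma 2.1.** Let $k\ne0$ belong to the RKHS and let $\eta\ge0$. Suppose an estimator of the mean function at $t$ has risk at most $1+\eta$ at $f+\theta k$ for all $|\theta|<A$. Then its squared bias at $f$ is at most $2\eta+2|k-K_t|^2+16/A^2$.

Proof. Let $\beta(\theta)$ be the bias at $f+\theta k$. By the Cramér–Rao inequality, the variance is at least

$$(k(t)+\beta')^2/|k|^2\ge2(k(t)+\beta')-|k|^2=1-|k-K_t|^2+2\beta'.$$

Hence $\beta^2+2\beta'\le s^2$, where $s=(\eta+|k-K_t|^2)^{1/2}$. Suppose $\beta(0)>\sqrt2\,s$. Then $\beta'\le-\beta^2/4$ wherever $\beta\ge\beta(0)$. Consequently $\beta\ge\beta(0)$ and $(1/\beta)'\ge1/4$ on $(-A,0]$, which gives $\beta(0)\le4/A$. If $\beta(0)<-\sqrt2\,s$, apply this argument to $-\beta(-\theta)$. □

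**Theorem 2.1.** Let $m\ge2p$. There is $c_0>0$ such that

$$V(R,S)\ge1+cD^{-\gamma}\qquad\text{whenever }R^2\le S^2\le c_0R^{2+1/q}.$$

The bound remains true if the estimator is only required to satisfy $E\|\hat f\|^2\le S^2$.

Proof. Let $\hat f$ have maximum risk at most $1+\eta$. We may assume $0\le\eta\le1$. Put $D'=\min(D,R^2)$. Fix a nonzero smooth $\psi$ with compact support in $(1/2,1)$. Let $f_0$ be a multiple of $L^*\psi$ with $\|f_0\|^2=R^2-D'$, where $L^*$ is the formal adjoint. Integration by parts gives

$$|\langle f_0,\hat f-f_0\rangle|\le CR\int_0^1|\hat f(t)-f_0(t)|\,dt.$$

Therefore

$$(2.2)\qquad E_{f_0}\|\hat f-f_0\|^2\le S^2-\|f_0\|^2+CR\le CD.$$

We next bound the bias at $t\in[1/8,3/8]$. Write $K=K^++U$, where $K^+$ is the analytic continuation of $K$ from the positive half line. Then $U=0$ on $[0,\infty)$. On $(-\infty,0]$, $U$ agrees with an entire function having a zero of order at least $2p-1$ at the origin. Let $\chi$ be smooth, supported in $(-1,1)$, and equal to 1 near 0. With $J=(D')^{1/(2q)}$, put

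$$k(s)=K_t(s)-\chi(J(s-t))U(s-t).$$

This function is smooth, and Leibniz's rule gives

$$|k-K_t|^2\le CJ^{-2\nu},\qquad\|k\|^2\le CJ^{2q-2\nu}.$$

On $[1/2,1]$ we have $Lk=LK_t=0$, so $\langle f_0,k\rangle=0$.

Let $g\in H$ be supported in $[0,1/2]$, with $\|g\|^2\le D'/4$. Then $f_0+g+\theta k$ is in the model for $|\theta|<\sqrt{D'}/(2\|k\|)$. By Lemma 2.1, the squared bias of $\hat f(t)$ at $f_0+g$ is at most

$$(2.3)\qquad2\eta+C(D')^{-\nu/q}.$$

For large $N$, choose at least $cN$ disjoint intervals $I_j=[t_j,t_j+m/N]$ in $[1/8,3/8]$. Let $\Delta_j$ be the $m$th forward difference at $t_j$ with step $1/N$, and let $g_j(s)=N^{-\nu}\chi(N(s-t_j))$. Then

$$\Delta_jg_j=\pm N^{-\nu},\qquad|g_j|\le C,\qquad\|g_j\|^2\le CN^{2q},\qquad(\Delta_jx)^2\le CN^{1-2m}\int_{I_j}(x^{(m)})^2.$$

Suppose that, at $f_0$ and at every $f_0+g_j$, the absolute bias is at most $2^{-m-2}N^{-\nu}$ throughout $[1/8,3/8]$. Then the means of $\Delta_j\hat f$ at $f_0$ and $f_0+g_j$ differ by at least $N^{-\nu}/2$. The likelihood ratio has variance $\exp(|g_j|^2)-1$ under $f_0$. The Cauchy–Schwarz inequality therefore gives $\operatorname{Var}_{f_0}(\Delta_j\hat f)\ge cN^{-2\nu}$. Summing over $j$ and using (2.2), we obtain $N^{2q+1}\le C_1D$.

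Now take $N=(2C_1D)^{1/(2q+1)}$, so that some bias must exceed $2^{-m-2}N^{-\nu}$. By making $c_0$ small and $R$ large, we can make $N^{2q}/D'$ as small as we please. Then (2.3) applies to $g=0$ and to each $g_j$, and its second term is an arbitrarily small multiple of $N^{-2\nu}$. It follows that $\eta\ge cN^{-2\nu}\ge cD^{-\gamma}$. □

For the upper bounds we need coordinates suited to both norms.

**Lemma 2.2.** The RKHS has an orthonormal basis $\{\phi_i\}_{i\ge1}$ of $C^m$ functions with the following properties. Here $x_i=(x,\phi_i)$, and $P_J$ is the projection on the first $J$ coordinates.

(a) The squared Sobolev norm of $H$ is equivalent to $\sum i^{2q}x_i^2$. Polynomials of degree less than $m$ lie in the span of a fixed finite number of the $\phi_i$.

(b) $\sum_{J<i\le2J}|\phi_i(t)|\le CJ^{-\nu}$.

(c) If $m=p$, $J$ is large and $P_Jy=0$, then $|\langle x,y\rangle-a_p^{-2}(x,y)|\le CJ^{-1}|x||y|$.

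Proof. Take sufficiently regular orthonormal wavelets on $[0,1]$ (Cohen, Daubechies and Vial (1993)). At level $j$ they have supports of length $O(2^{-j})$ with bounded overlap, and are orthogonal to polynomials of degree at most $m$. For $0\le s\le m$, the squared Sobolev norm of order $s$ is equivalent to the sum of squared coefficients with weights $4^{js}$.

Start the basis with an orthonormal basis of the null space of $L$. Continue with the solutions of $L\phi=\psi$ having zero initial values, where $\psi$ runs through the scaling functions and then the wavelets, level by level. This gives orthonormality and (a).

We have $\phi(t)=\int G(t-s)\psi(s)\,ds$, where the causal Green function $G$ is smooth on each side of 0 and has a bounded weak derivative of order $p-1$. The vanishing moments give $|\phi(t)|\le C2^{-j\nu}$ for the boundedly many wavelets of level $j$ whose supporting interval contains $t$. They give $|\phi(t)|\le C2^{-j(\nu+1)}$ for the others. This proves (b).

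For (c), write $a_px^{(p)}=Lx-L_0x$, with $L_0$ of order at most $p-1$. Then

$$a_p^2\langle x,y\rangle=(x,y)-\int L_0x\,Ly-a_p\int x^{(p)}L_0y.$$

The function $L_0y$ is obtained from $Ly$ by a Volterra operator with smooth kernel, whose adjoint maps $L^2$ boundedly into the first order Sobolev space. So each integral pairs $Ly$ with a function of first order Sobolev norm at most $C|x|$. Since $Ly$ involves only levels with $2^j\ge cJ$, (c) follows. □

By (a) and Poincaré's inequality, $\sum i^{2q}x_i^2\le C\|x\|^2$ after a suitable polynomial of degree less than $m$ is subtracted from $x$. For large $J$ we also have

$$(2.4)\qquad|K_t-P_JK_t|\le CJ^{-\nu},\qquad\|P_JK_t\|\le C(1+J^{q-\nu}),\qquad|y(t)|\le CJ^{-\nu-q}\|y\|\ \text{ if }P_Jy=0.$$

In these coordinates we observe $Y_i=f_i+\xi_i$, with independent standard normal $\xi_i$.

We now construct the estimator, assuming $R\le S\le R^2$. Put $\ell=\log R$, and let $\Lambda$ denote any constant times a fixed power of $\ell$. For a small constant $\lambda$, let

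$$N=\lfloor(\lambda D)^{1/(2q+1)}\rfloor,\qquad M=\lceil N\ell^{12}\rceil,\qquad\tau_i=\begin{cases}0,&i\le N,\\(i/N)^{1/4},&i>N.\end{cases}$$

Call $g\in H$ feasible if $|g_i-Y_i|\le2\tau_i$ for all $i$. Put $\zeta_i=\operatorname{sgn}(\xi_i)(|\xi_i|-\tau_i)_+$. Almost surely only finitely many $\zeta_i$ are nonzero, so $f+\zeta$ is feasible. The feasible functions form a convex set which is complete in the metric $\|\cdot\|$, because their first $N$ coordinates are fixed. Let $\tilde f$ be the unique one minimizing $\|g\|$, and put $b=Y-\tilde f$. Then

$$(2.5)\qquad|b(t)|\le CN^{-\nu},\qquad\|\tilde f\|^2+\|\tilde f-g\|^2\le\|g\|^2\quad\text{for feasible }g.$$

Adding $x\in H$ to $Y$ translates the feasible set by $x$. Write $\partial_x$ for differentiation with respect to $Y$ in this direction. By the standard properties of projection on a convex set, $\tilde f$ is Lipschitz under such translations, and almost everywhere

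$$(2.6)\qquad\partial_x\tilde f+\partial_xb=x,\qquad\langle\partial_x\tilde f,\partial_xb\rangle\ge0,\qquad\partial_x\tfrac12\|\tilde f\|^2=\langle\tilde f,x\rangle.$$

In particular, $\|\partial_x\tilde f\|$ and $\|\partial_xb\|$ are at most $\|x\|$. Also $P_N\partial_xb=0$.

We shall use Stein's identity $E[(x,\xi)F]=E\,\partial_xF$. It holds for $x$ with finitely many nonzero coordinates and $F$ locally Lipschitz in those coordinates, when both sides are integrable. Taking $x=P_NK_t$ and using (2.4) and (2.5), we get

$$(2.7)\qquad|E\,\varepsilon(t)b(t)|\le CN^{-2\nu}+CN^{-\nu-q}E\|\partial_{P_NK_t}b\|.$$

The function $\tilde f$ may violate the bound $S$. We move it back along the gradient of its roughness, taken in the RKHS metric. Define

$$X=\tfrac12(\|\tilde f\|^2-S^2),\qquad v=\sum_{i\le M}\langle\tilde f,\phi_i\rangle\phi_i,\qquad w_0=D/\ell^2,\qquad w=\max(|v|,w_0),$$

$$n=v/w,\qquad Z=X/w,\qquad h=(Z+1/20)_+.$$

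Call a quantity negligible if it is $O(R^{-A})$ for every $A$. Let $r$ be an $H$-valued statistic with $\sup_t|r(t)|\le C/R$ always, and with $\|r\|\le C/R$ except with negligible probability. We take $r=0$ until Theorem 2.3. Set

$$(2.8)\qquad\hat f=\tilde f-hn-r$$

if this function satisfies $\|\hat f\|\le S$. Otherwise let $\hat f$ be the least squares polynomial of degree less than $m$ in the RKHS metric. Thus $\|\hat f\|\le S$ always.

The step $hn$ can be as large as the noise itself. The next lemma shows that it nevertheless has no first order cost.

**Lemma 2.3.** Let $\lambda$ be sufficiently small. Given $\|f\|\le R$ and $t$, put

$$v_0=\sum_{i\le M}\langle f,\phi_i\rangle\phi_i,\qquad k=P_MK_t,\qquad u=\partial_kv,\qquad z=b(t)+r(t).$$

There is an event $\mathcal A$, empty unless $|v_0|\ge2w_0$, on which

$$(2.9)\qquad w=(1+o(1))|v_0|,\qquad\|\tilde f-f\|^2\le\Lambda w.$$

Up to negligible terms, $\Pr(\mathcal A)\le8\ell\,E(h1_{\mathcal A})$ and

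$$(2.10)\qquad E(\hat f(t)-f(t))^2\le E(\varepsilon(t)-z)^2+E\,1_{\mathcal A}\Big\{10z^2+\Lambda\frac{|u|^2+\langle\tilde f-f,k\rangle^2}{w^2}-\frac{2h(u,k)}w\Big\}.$$

Proof. Let $\mathcal G$ be the event that

$$\zeta_i=0\ \text{ for all }i>M,\qquad\|\zeta\|^2\le C_0N^{2q+1},\qquad|(v_0,\zeta)|\le\ell|v_0|.$$

For a suitable $C_0$, independent of $\lambda$, its complement has negligible probability. For the first condition use a union bound. For the others use Gaussian concentration. Indeed $(\sum_{i\le M}i^{2q}\zeta_i^2)^{1/2}$ has mean $O(N^{q+1/2})$ and Lipschitz constant $M^q$, while $(v_0,\zeta)$ has mean 0 and Lipschitz constant $|v_0|$.

Since $\|\tilde f\|\le R+\|\zeta\|$ and $w\ge1$, all errors and derivatives below have moments bounded by powers of $R$. Their contributions outside $\mathcal G$ are thus negligible, and we omit such terms. Put $\mathcal A=\mathcal G\cap\{h>0\}$.

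*Stability of the direction.* On $\mathcal G$, (2.5) gives

$$(2.11)\qquad X+\tfrac12\|\tilde f-f-\zeta\|^2\le\tfrac12(\|f\|^2-S^2)+(v_0,\zeta)+C_0\lambda D.$$

Let $W=\max(|v_0|,w_0)$. On $\mathcal A$ we have $X>-w/20$, and hence $\|\tilde f-f\|^2\le C\ell^2\max(w,W)$. Now

$$|w-W|\le|v-v_0|\le CM^q\|\tilde f-f\|,\qquad M^{2q}\le\Lambda w_0/N.$$

It follows that $|v-v_0|=o(W)$ and $w=(1+o(1))W$ on $\mathcal A$.

We claim that either $\mathcal A$ is empty, or

$$(2.12)\qquad|v_0|\ge2w_0\qquad\text{and}\qquad X\le(v_0,\zeta)+|v_0|/20\ \text{ on }\mathcal G.$$

Suppose first that $S^2-\|f\|^2\ge R$. Then $S^2-\|f\|^2\ge D/2$, so (2.11) gives $X\le(v_0,\zeta)-D/8$ for small $\lambda$. This proves (2.12) if $|v_0|\ge2w_0$. Otherwise $X\le2D/\ell-D/8$, which is impossible on $\mathcal A$.

Suppose next that $S^2-\|f\|^2<R$, so that $D\le2R$. Let $f^\flat=f-P_Mf$. Lemma 2.2(a) gives

$$\|f^\flat\|\le CR,\qquad|f^\flat_i|\le CR,\qquad\langle f,f^\flat\rangle\ge R^2-R-C|v_0|R.$$

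Choose $c_1\in(0,1)$ so that $|v_0|<c_1R$ implies $\langle f,f^\flat\rangle\ge R^2/2$. If $|v_0|\ge c_1R$, then (2.12) follows from (2.11) for small $\lambda$. If $|v_0|<c_1R$, consider $f+\zeta-(\ell^2/R)f^\flat$. It is feasible on $\mathcal G$, since $\tau_i\ge\ell^3$ for $i>M$. Comparison with it yields $X\le C\ell R-\ell^2R/2<-R$, which is again impossible on $\mathcal A$. This proves the claim and (2.9).

*The constraint.* On $\mathcal A$ we now have $w=|v|>w_0$ and $h,|Z|\le2\ell$. Hence

$$\tfrac12(\|\tilde f-hn\|^2-S^2)=X-hw+\tfrac12h^2\|n\|^2\le-w/20+C\ell^2M^{2q}\le-w/40.$$

The final bound also holds when $h=0$. Since $D\ge S$, we get $\|\tilde f-hn\|\le S-1/(40\ell^2)$ on $\mathcal G$. So (2.8) is in force except with negligible probability. If $\mathcal A$ is empty, the lemma follows. Assume (2.12) from now on.

*The size of the step.* Put $n_0=v_0/|v_0|$, and let $\nabla$ be the gradient in the first $M$ coordinates. By (2.6), $\nabla X=v$ and $|\nabla w|\le CM^{2q}$. Thus, on $\mathcal A$,

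$$\nabla h=n-Z\nabla w/w=n_0+o(1).$$

Also $\nabla h=0$ almost everywhere on $\{h=0\}$. With $\varphi$ the standard normal density, integration by parts gives

$$E(\zeta_ih)=E[\omega_i(\xi_i)\,\partial_{\phi_i}h],\qquad\omega_i(x)=\frac1{\varphi(x)}\int_{|x|}^\infty(y-\tau_i)_+\varphi(y)\,dy\in[0,1].$$

Hence $E[h(n_0,\zeta)]\le E|\nabla h|\le(1+o(1))\Pr(\mathcal A)$. By (2.12), $(1-o(1))h\le(n_0,\zeta)+0.15$ on $\mathcal A$. Multiply by $h$, take expectations, and use $2h\le h^2+1$ on $\mathcal A$. The result is

$$(2.13)\qquad Eh^2\le1.2\Pr(\mathcal A).$$

Stein's identity for $\min(h,1/(4\ell))$ in the direction $n_0$ gives

$$\tfrac12\Pr\big(\mathcal A\cap\{h<1/(4\ell)\}\big)\le\tfrac14\Pr(\mathcal A),$$

because $|(n_0,\xi)|>\ell$ has negligible probability. Therefore $\Pr(\mathcal A)\le8\ell E(h1_{\mathcal A})$.

*The risk.* Put $F=hn(t)$, and note that $n(t)=(n,k)$. The error of (2.8) at $t$ is $\varepsilon(t)-z-F$. By Stein's identity, its mean square is at most

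$$E(\varepsilon(t)-z)^2+E\,1_{\mathcal A}\{10z^2+1.1F^2-2\partial_kF\}.$$

On $\mathcal A$, direct differentiation gives

$$\partial_kF=n(t)^2+\frac{h(u,k)}w-\frac{(Z+h)\,n(t)\,(n,u)}w.$$

Consequently

$$1.1F^2-2\partial_kF\le n(t)^2(1.1h^2-1.9)+\Lambda|u|^2/w^2-2h(u,k)/w.$$

Now $n(t)=(1+o(1))\alpha+d$, where $\alpha=n_0(t)$ is not random and $d=\langle\tilde f-f,k\rangle/w$. Thus $0.9\alpha^2-Cd^2\le n(t)^2\le1.1\alpha^2+Cd^2$. By (2.13),

$$E\,1_{\mathcal A}n(t)^2(1.1h^2-1.9)\le(1.452-1.71)\alpha^2\Pr(\mathcal A)+\Lambda E(d^21_{\mathcal A}).$$

The first term on the right is not positive, and (2.10) follows. □

**Theorem 2.2.** Let $m\ge2p$. Then

$$V(R,S)-1\asymp D^{-\gamma}\qquad\text{for }R^2\le S^2\le c_0R^{2+1/q}.$$

The MOR estimator $f^*$ satisfies $E\|f^*\|^2\asymp R^{2+1/q}$, and $V(R,S)<1$ for $S^2\ge CR^{2+1/q}$.

Proof. The lower bound is Theorem 2.1. For the upper bound use (2.8) with $r=0$. Here $q>\nu$, so (2.4) through (2.7) give $E(\varepsilon(t)-z)^2\le1+CN^{-2\nu}$ and $z^2\le CN^{-2\nu}$. By (2.6),

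$$(u,k)=\langle\partial_k\tilde f,k\rangle\ge0,\qquad|u|\le CM^q\|k\|.$$

In view of (2.9), the middle term in the braces of (2.10) is at most $\Lambda\|k\|^2/w\le\Lambda N^{-2\nu-1}$. The risk is therefore at most $1+CN^{-2\nu}\le1+CD^{-\gamma}$.

The estimator $f^*$ minimizes $R^{-2}\|g\|^2+|g|^2-2(g,Y)$. Take an orthonormal basis $\{e_i\}$ of the RKHS which diagonalizes $\langle\cdot,\cdot\rangle$, with increasing eigenvalues $\mu_i$. By Lemma 2.2(a) and the minimax principle for eigenvalues, $\mu_i=0$ for $i\le m$ and $\mu_i\asymp i^{2q}$ for $i>m$. The MOR multiplies the $i$th coordinate by $(1+\mu_i/R^2)^{-1}$. Its maximum risk at $t$ is

$$\sum_i\frac{e_i(t)^2}{1+\mu_i/R^2}\le1-cR^{-2},$$

since, by compactness, $K_t$ stays at a positive distance from the polynomials of degree less than $m$.

The signal part of $f^*$ has seminorm at most $R$. The squared seminorm of its noise part is a weighted sum of independent $\chi^2_1$ variables. The weights $\mu_i(1+\mu_i/R^2)^{-2}$ are at most $R^2$, and their sum is of order $R^{2+1/q}$. This gives the order of $E\|f^*\|^2$, and shows that $\|f^*\|^2>CR^{2+1/q}$ has negligible probability. Replacing $f^*$ by the least squares polynomial on that event completes the proof. □

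**Example 1.** Robust regression with first order errors.

Take $m=2$ and $p=1$, as in Li's Example 2. Then $\gamma=1/3$, and in the original units

$$V-1\asymp\Big(\frac{\sigma^2}{\rho^2-\delta^2+\sigma\delta}\Big)^{1/3}\qquad\text{for }\delta^2\le\rho^2\le c_0\,\delta^3/\sigma.$$

This contains (1.2). The risk bound which Li obtains by the MOR cannot be attained with roughness of smaller order than $\delta^3/\sigma$, even by a nonlinear estimator.

We turn to errors for which the functions $K_t$ themselves belong to $H$.

**Theorem 2.3.** Let $p\le m\le2p-2$. Then $\kappa=\min_t\|K_t\|^2$ is finite and positive. Suppose either that $S\ge BR$ for a fixed $B>1$, or that $m=p$ and $S\ge R$. Then

$$V(R,S)=1-(\pi^2\kappa+o(1))R^{-2}.$$

The minimax risk over all estimators, with no smoothness requirement, has the same expansion. Every linear estimator has maximum risk at least $1-\kappa R^{-2}$.

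Proof. Here $\nu\ge q+3/2$. Lemma 2.2 gives $\|K_t-P_JK_t\|\le CJ^{q-\nu}$, so $t\mapsto K_t$ is continuous into $H$. Since no $K_t$ is a polynomial, $0<\kappa<\infty$.

For the lower bounds, choose $t$ attaining $\kappa$ and restrict to $f=\theta K_t$ with $|\theta|\le A=R/\sqrt\kappa$. Then $Y(t)$ is sufficient and has law $N(\theta,1)$. The minimax risk for such a bounded normal mean is $1-(\pi^2+o(1))A^{-2}$ (Levit (1980), Bickel (1981)). A linear estimator $(x,Y)$ has maximum risk at least

$$A^2(1-x(t))^2+x(t)^2\ge1-A^{-2}.$$

For the upper bound we choose $r$ in (2.8). Fix small $\eta>0$. For a large fixed $J$ put

$$k_t=P_JK_t,\qquad s_t=\|k_t\|,\qquad T_t=\langle P_JY,k_t\rangle/s_t.$$

By Lemma 2.2(a), the norm of a bounded functional on $H$, restricted to the kernel of $P_J$, tends to 0 as $J\to\infty$. This convergence is uniform over the compact family $\langle\cdot,K_t\rangle$. We can therefore choose $J$ so that $s_t^2\ge\kappa-\eta$ and $|ET_t|\le(1+\eta)R$ for all $t$ and $f$. The variance of $T_t$ is bounded.

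Let $\omega=\pi/(2+6\eta)$. Take a smooth compactly supported $\Psi$ with $\Psi(x)=2\omega\tan(\omega x)$ for $|x|\le1+2\eta$. On this interval $2\Psi'-\Psi^2=4\omega^2$. Put

$$r(t)=s_tR^{-1}\Psi(T_t/R).$$

Clearly $|r(t)|\le C/R$. The $\phi_i$ are $C^m$, and $\|P_JY\|\le CR$ except with negligible probability. So the chain rule gives the required bound $\|r\|\le C/R$. By Stein's identity,

$$(2.14)\qquad E(\varepsilon(t)-r(t))^2=1-(4\omega^2s_t^2+o(1))R^{-2}.$$

Since $\eta$ is arbitrary, it remains to show that (2.10) exceeds (2.14) by at most $o(R^{-2})$. As $V$ is nonincreasing in $S$, we need only treat the smallest permitted $S$.

Let $S=BR$. Then $D\asymp N^{2q+1}\asymp R^2$ and $|v_0|\le CM^qR=o(w_0)$, so $\mathcal A$ is empty. By (2.4) through (2.7), the terms involving $b(t)$ contribute

$$O(N^{-2\nu}+N^{-\nu-q}+N^{-\nu}R^{-1})=o(R^{-2}).$$

Finally let $m=p$ and $S=R$. Then $q=0$, $\nu\ge3/2$ and $N\asymp R$. Lemma 2.2(c) and (2.4) give

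$$(2.15)\qquad|\langle x,y\rangle|\le CN^{-1}|y|\qquad\text{if }x\in\{P_NK_t,P_MK_t\}\text{ and }P_Ny=0.$$

By (2.6), $\|\partial_xb\|^2\le\langle x,\partial_xb\rangle$, so $\|\partial_xb\|\le C/N$ for these two directions. With (2.5) and (2.7), this shows that $E(\varepsilon(t)-z)^2$ differs from (2.14) by $O(R^{-5/2})$. It also shows that

$$(u,k)=\|k\|^2-\langle\partial_kb,k\rangle\ge\kappa/2.$$

On $\mathcal A$ we have $R/\ell^2\le w\le CR$, $|u|\le C$ and $|z|\le C/R$. Write $\tilde f-f=P_N\xi+y$. Then $P_Ny=0$, and $|y|\le\Lambda\sqrt R$ by (2.9). The variable $\langle P_N\xi,k\rangle$ is centered normal with bounded variance. Hence (2.15) gives $|\langle\tilde f-f,k\rangle|\le\Lambda$, apart from an event of negligible probability. The last expectation in (2.10) is thus at most

$$\Lambda R^{-2}\Pr(\mathcal A)-cR^{-1}E(h1_{\mathcal A}).$$

By the bound on $\Pr(\mathcal A)$ in Lemma 2.3, this is at most a negligible quantity. □

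**Example 2.** Robust regression with second order errors.

Take $m=p=2$, as in Li's Example 3. The regularization problem almost surely has no solution. Nevertheless the estimator (2.8) always satisfies $\int(\hat f'')^2\le\delta^2$, and for small $\sigma/\delta$ its maximum risk is below the minimax linear risk. The best such estimator gains over $Y$ at least $\pi^2-o(1)$ times as much as any linear estimator does.

**Example 3.** Estimating the slope.

For $m=2$ and $p=1$, the cost of smoothness becomes an unbounded factor when $f'(t)$ is the target. The argument is a superefficiency argument, as in Cai, Low and Zhao (2007).

The basis of Lemma 2.2 satisfies $\sum_{J<i\le2J}|\phi_i'(t)|\le CJ^{1/2}$. So $(P_JY)'(t)$ has risk $O(J+R^2/J)$. Taking $J\asymp R$ and using Li's theorem that the MOR is minimax linear for every bounded functional, we see that the MOR has risk $O(R)$.

Now suppose $\|\hat f\|\le BR$ with $B$ fixed. Put $N=\lfloor R/\sqrt{\log R}\rfloor$, $t_j=j/N$ and $A^2=c_2R^2/N$, with $c_2$ small. Let $g$ be smooth and supported in $(-1,1)$, with $g'(0)=1$. Set $g_j(s)=AN^{-1}g(N(s-t_j))$ for $1\le j<N$. Then $\|g_j\|\le R$ and $|g_j|^2\le\frac12\log R$.

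Let $\mathcal E_j$ be the event $|\hat f'(t_j)-\hat f'(t_{j+1})|>A/2$. It forces $\int_{t_j}^{t_{j+1}}(\hat f'')^2\ge c_2R^2/4$, so only boundedly many of these events can occur together. Hence $\Pr_0(\mathcal E_j)\le C/N$ for some $j$. For this $j$,

$$\Pr\nolimits_{g_j}(\mathcal E_j)^2\le\exp(|g_j|^2)\Pr\nolimits_0(\mathcal E_j)\to0.$$

Under $g_j$ and outside $\mathcal E_j$, the error in the slope is at least $A/4$ at $t_j$ or at $t_{j+1}$. The maximum risk is therefore at least $cR\sqrt{\log R}$.

**Remark.** Two cases are not decided here. One is $m=2p-1$, where $\gamma=1$. For fixed $S/R>1$, the bound $D^{-\gamma}$ and the gain $R^{-2}$ then have the same order, so our estimates do not fix the sign of $V-1$. The other is the exact constraint $S=R$ when $p<m\le2p-2$. There Theorem 2.3 needs an enlargement of the radius by a fixed factor, which may be arbitrarily close to 1.
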